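# The Graphlet Size Needed by a Stein Test for Exponential Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the graph kernel Stein statistic (gKSS) of one dense network measures, and study how large the graphlets in its kernel have to be. For every exponential random graph model, the gKSS with graphlets on $k$ vertices controls the spectral distance between the adjacency matrix and the matrix of conditional edge probabilities. The bound has a fixed Hölder exponent and an error which is exponentially small in $k$. Whether some graphlet size removes this error depends on the model. Three vertices never suffice. Four suffice under the standard weak dependence assumption, however large the subgraphs in the model are, and a finite size suffices throughout the attractive uniqueness regime. In contrast, for almost all parameters in two open regions of the edge-triangle model, no finite size suffices. The last result rests on the transcendence of the logistic function.

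## 1 INTRODUCTION

Exponential random graph models (ERGMs) describe a network through its subgraph counts, and their fit usually has to be judged from one observation. For this task Xu and Reinert (2021) introduced the graph kernel Stein statistic (gKSS). It applies the Stein operator of Reinert and Ross (2019) to the functions in a reproducing kernel Hilbert space (RKHS) and evaluates the result at the observed network.

With replicated data, a kernel Stein discrepancy with a sufficiently rich kernel separates distributions (Chwialkowski et al., 2016; Liu et al., 2016) and can control weak convergence (Gorham and Mackey, 2017). These arguments use an expectation over the data, which the gKSS lacks. Its theory has concentrated on distributional approximations (Xu and Reinert, 2021; Fatima and Reinert, 2025; see also Barbour et al., 2026). Weckbecker et al. (2022) compare kernels, including graphlet kernels, by simulation. Optimal single-network tests are known for particular hypotheses, such as a Bernoulli graph against a two-star model (Bresler and Nagaraj, 2018).

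A graphlet kernel checks finitely many Stein identities, one for each small subgraph. We ask: *do finitely many of these identities imply all the others?* Equivalently, is there a graphlet size beyond which the test detects nothing new? We call the least such size the *Stein order* of the model. To our knowledge this question has not been studied.

We show that all the identities together are equivalent to the mean-field equation of Chatterjee and Diaconis (2013) and Eldan and Gross (2018). Moreover, for every ERGM, a violation of this equation of size $\epsilon$ is visible to a graphlet on $O(\log(1/\epsilon))$ vertices. The Stein order is exactly four for all models satisfying the assumption of Xu and Reinert (2021), and it is finite in the attractive uniqueness regime. Yet it can be infinite for a model with only edges and triangles.

The closest results in spirit are the quasirandomness theorem of Chung et al. (1989) and the theory of finitely forcible graphons (Lovász and Szegedy, 2011). There the values of subgraph densities are prescribed. Here only their rates of change under Glauber dynamics are prescribed.

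Section 2 recalls the model and the statistic, and Section 3 defines the Stein order. The results are stated in Section 4, and Section 5 lists what remains open. Proofs are given in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Exponential Random Graph Models

Let $N=n(n-1)/2$. We identify a simple graph on $n$ labelled vertices with $x\in\{0,1\}^N$ and with its adjacency matrix. For a simple graph $H$ with $v_H\le n$ vertices and $e_H$ edges, let $\tau_H(x)$ be the fraction of injections $V(H)\to[n]$ which preserve edges.

**Definition 1.** Fix finitely many connected graphs $H_l$, with $v_l$ vertices and $e_l\ge1$ edges, where $H_1$ is a single edge. Fix real parameters $\beta_l$. For $n\ge\max_l v_l$ the ERGM is
$$q(x)\propto\exp\Big(\sum_l\beta_l\,(n-v_l+2)(n-v_l+1)\,\tau_{H_l}(x)\Big).$$

This is the scaling used by Xu and Reinert (2021). Put $\sigma(z)=1/(1+e^{-z})$ and
$$\Phi(p)=\sum_l\beta_le_lp^{e_l-1},\qquad \varphi(p)=\sigma(2\Phi(p)),\qquad \delta=\frac12\sum_l|\beta_l|e_l(e_l-1).$$
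Their theoretical results require the following condition, which we impose only where stated.

**Assumption 1.** $\delta<1$.

Under Assumption 1 the map $\varphi$ has a unique fixed point $a^*\in[0,1]$. Throughout, constants $C$ may depend on the model and may change from line to line.

### 2.2 The Graph Kernel Stein Statistic

For a vertex pair $s$, let $x^{(s,1)}$ and $x^{(s,0)}$ be $x$ with $x_s$ set to 1 and to 0, and let $\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)})$. Let $q_s(x)$ be the conditional probability of an edge at $s$ given all other pairs. Let $Q(x)$ be the symmetric matrix of these probabilities, with zero diagonal. The Stein operator and the statistic for an RKHS $\mathcal H$ are
$$\mathcal T_qf(x)=\frac1N\sum_s(q_s(x)-x_s)\Delta_sf(x),\qquad \operatorname{gKSS}(q;x)=\sup_{\|f\|_{\mathcal H}\le1}|\mathcal T_qf(x)|.$$

The re-sampled statistic averages over $B$ independent uniform pairs instead of all $N$ pairs. The Monte Carlo test computes it for the data and, with fresh pairs, for $M$ independent draws from $q$. It rejects when the observed value exceeds the empirical $(1-\alpha)$-quantile of the simulated values.

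### 2.3 Graphons and the Mean-field Equation

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$; see Lovász (2012). We write $t(H,W)$ for the homomorphism density and $W_x$ for the step graphon of $x$. In the random graph $\mathbb G(n,W)$ the vertices receive independent uniform labels $y_i$, and pairs are then joined independently with probabilities $W(y_i,y_j)$.

For symmetric functions on $[0,1]^2$ let $\langle A,A'\rangle=\iint AA'$. Powers $A^j$ are powers of the integral operator. The Schatten 4-norm $\|A\|_\diamond=t(C_4,A)^{1/4}$ satisfies
$$\|A\|_{\rm op}\le\|A\|_\diamond\le\|A\|_2,\qquad \|A\|_\diamond^2\le\|A\|_{\rm op}\|A\|_2 .$$

A *rooted graph* $F$ is a simple graph with two distinguished, non-adjacent vertices. Integrating the product of its edge variables over the other vertices gives a function $t_F(W)$ on $[0,1]^2$. The gradient of $t(H,\cdot)$ is
$$\nabla t_H(W)=\frac12\sum_{(u,v)}t_{H-uv}(W),$$
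where $(u,v)$ runs over the oriented edges of $H$ and serves as the pair of roots. Set
$$T(W)=\sum_l\beta_lt(H_l,W),\qquad h(W)=2\nabla T(W),$$
$$\varphi(W)=\sigma(h(W)),\qquad U(W)=\varphi(W)-W.$$
On constant graphons this agrees with the earlier $\varphi$. There is $\kappa>0$ such that $\kappa\le\varphi(W)\le1-\kappa$ for every graphon.

We call $U(W)$ the *residual*. The *mean-field equation* is $U(W)=0$, and $\mathcal M$ denotes its set of solutions. Eldan and Gross (2018) show that an ERGM is close to a mixture of independent-edge models which nearly solve this equation.

## 3 STEIN IDENTITIES from GRAPHLETS

Let $\mathcal F_k$ be the set of non-empty simple graphs with at most $k$ vertices and no isolated vertex, up to isomorphism. We use the kernel
$$K_k(x,x')=\sum_{H\in\mathcal F_k}\tau_H(x)\tau_H(x'),\qquad\text{for which}\qquad \operatorname{gKSS}_k^2(q;x)=\sum_{H\in\mathcal F_k}\big(\mathcal T_q\tau_H(x)\big)^2 .$$
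The graphlet kernel of Shervashidze et al. (2009) uses the frequencies of induced $k$-vertex subgraphs. These are an invertible linear transform of the $\tau_H$ and the constant 1, so the two statistics agree up to factors depending only on $k$.

The graphon versions of $N\mathcal T_q\tau_H$ and $N\operatorname{gKSS}_k$ are
$$S_H(W)=\langle U(W),\nabla t_H(W)\rangle,\qquad s_k(W)=\Big(\sum_{H\in\mathcal F_k}S_H(W)^2\Big)^{1/2};$$
see Lemma 1. Let $\mathcal Z_k=\{W:s_k(W)=0\}$. Then $\mathcal Z_2\supseteq\mathcal Z_3\supseteq\dots\supseteq\mathcal M$.

**Definition 2.** The *Stein order* $k^*$ of an ERGM is the least $k$ with $\mathcal Z_k=\mathcal M$. If there is no such $k$, then $k^*=\infty$.

Even $\bigcap_k\mathcal Z_k=\mathcal M$ does not follow from richness of the kernel, because the gradients $\nabla t_H(W)$ need not span. For example, if $W$ is smooth and 1-periodic, rotating both arguments changes no density. Hence $\partial_1W+\partial_2W$ is orthogonal to every gradient. One has to exclude that the dynamics merely relabels the graphon.

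## 4 GOODNESS-OF-FIT TESTS with GRAPHLET KERNELS

### 4.1 Detectable Alternatives

The sets $\mathcal Z_k$ have a direct statistical meaning.

**Proposition 1.** *Fix an ERGM, a graphon $W$, and $k,M,\alpha$. Let $B\to\infty$ with $B=O(n)$. The power of the Monte Carlo test with kernel $K_k$ against $\mathbb G(n,W)$ tends to one if and only if $W\notin\mathcal Z_k$.*

### 4.2 Theoretical Properties of the Graphlet gKSS

We proceed in three steps. Theorem 1 holds for all models and allows a small error. Theorem 2 gives conditions under which the error vanishes, and Theorem 3 shows that it need not vanish.

**Theorem 1.** *For every ERGM there are $C,\omega>0$ such that, for all $k\ge2$ and all graphons $W$,*
$$\|U(W)\|_{\rm op}\le C\big(s_k(W)+2^{-k}\big)^\omega. \tag{1}$$
*For all $2\le k\le n$ and all networks $x$ on $n$ vertices,*
$$\frac1n\|x-Q(x)\|_{\rm op}\le C\Big(N\operatorname{gKSS}_k(q;x)+2^{-k}+\frac1n\Big)^\omega. \tag{2}$$
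*Conversely, for every $H\in\mathcal F_n$,*
$$|N\mathcal T_q\tau_H(x)|\le Cv_H^4\,\frac{\|x-Q(x)\|_{\rm op}+1}{n}. \tag{3}$$

These inequalities are deterministic. They need no condition on the signs or sizes of the parameters, and the constants do not depend on $k$.

By (1), $\bigcap_k\mathcal Z_k=\mathcal M$. Thus, in the setting of Proposition 1, $k^*$ is the smallest size which detects every graphon alternative that any size detects. Also, a small residual $\epsilon$ forces $s_k(W)\ge\epsilon^{O(1)}$ for some $k=O(\log(1/\epsilon))$.

A kernel which gives positive weight to every graphlet therefore works for all ERGMs at once. The next result is immediate from (2) and (3).

**Corollary 1.** *Let $K(x,x')=\sum_{H\in\mathcal F_n}c_H\tau_H(x)\tau_H(x')$, with fixed weights $c_H>0$ such that $\sum_Hc_Hv_H^8<\infty$. For any ERGM and any networks $x_n$ on $n$ vertices, $N\operatorname{gKSS}(q;x_n)\to0$ if and only if $\|x_n-Q(x_n)\|_{\rm op}=o(n)$.*

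**Theorem 2.**

*(a) Every ERGM has $k^*\ge4$. Indeed, some $W\notin\mathcal M$ satisfies $S_H(W)=0$ for the triangle and for all forests $H$.*

*(b) Under Assumption 1, $k^*=4$, and every graphon satisfies*
$$\|W-a^*\|_\diamond^4\le\frac{2\,s_4(W)}{1-\delta}.$$

*(c) If $\beta_l\ge0$ for all $l\ge2$ and $\varphi$ has only one fixed point in $[0,1]$, then $k^*<\infty$.*

In part (b) the model may contain arbitrarily large subgraphs. Part (c) covers the high-temperature phase of Bhamidi et al. (2011), and also allows $\varphi'=1$ at the fixed point.

For the last result let $I(p)=p\log p+(1-p)\log(1-p)$.

**Theorem 3.** *Consider the edge-triangle model, in which $H_2$ is a triangle and there are no further subgraphs. There is an absolute constant $\beta_0$ such that $k^*=\infty$ for Lebesgue-almost every $(\beta_1,\beta_2)$ in each of the following open regions:*

*(i) $\beta_2<0$ and $\max_{0\le p\le1}\{2\beta_1p+2\beta_2p^3-I(p)\}<\frac13\log(1+e^{2\beta_1})$;*

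*(ii) $\beta_2>\beta_0$ and $\frac1{20}<-\beta_1/\beta_2<\frac1{10}$.*

*For these parameters, every $\mathcal Z_k\setminus\mathcal M$ contains a stochastic blockmodel.*

For each $\beta_1$, condition (i) holds for all sufficiently negative $\beta_2$, since the maximum tends to zero. For the models in Theorem 3, each graphlet size fails to be consistent against some blockmodel which a larger size detects.

Table 1 collects the results for the edge-triangle model. Here $\delta=3|\beta_2|$. The fixed point is unique for $0\le\beta_2\le9/16$, because $\operatorname{logit}p-6\beta_2p^2$ is then strictly increasing.

| Parameters | Stein order |
|---|---|
| $-1/3<\beta_2<1/3$, any $\beta_1$ | 4 |
| $0\le\beta_2\le9/16$, any $\beta_1$ | finite |
| almost every point of (i) and (ii) | infinite |

*Table 1: The Stein order of the edge-triangle model.*

## 5 CONCLUSIONS AND DIRECTIONS FOR FURTHER WORK

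With graphlet kernels, the gKSS of a dense network measures how far the network is from its own conditional edge probabilities. Logarithmically large graphlets reach any prescribed accuracy. Exactness takes four vertices under weak dependence and can be impossible under strong dependence.

We have not characterised all models of finite order. The blockmodels in Theorem 3 lie near mean-field solutions with unboundedly many blocks. This suggests asking whether $k^*$ is finite exactly when the number of blocks in $\mathcal M$ is bounded.

We also do not know the best exponent $\omega$, or whether $k^*=4$ throughout Theorem 2(c). Sparse networks and Weisfeiler-Lehman kernels are not covered.

## References

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

A. D. Barbour, A. Fischer, and G. Reinert. Stein's method in network analysis. arXiv:2606.03442, 2026.

A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

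S. Bhamidi, G. Bresler, and A. Sly. Mixing time of exponential random graphs. *Annals of Applied Probability*, 21:2146–2170, 2011.

G. Bresler and D. Nagaraj. Optimal single sample tests for structured versus unstructured network data. arXiv:1802.06186, 2018.

S. Chatterjee. Estimation in spin glasses: a first step. *Annals of Statistics*, 35:1931–1946, 2007.

S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. *Annals of Statistics*, 41:2428–2461, 2013.

F. Chung, R. Graham, and R. Wilson. Quasi-random graphs. *Combinatorica*, 9:345–362, 1989.

K. Chwialkowski, H. Strathmann, and A. Gretton. A kernel test of goodness of fit. In *ICML*, 2016.

R. Eldan and R. Gross. Exponential random graphs behave like mixtures of stochastic block models. *Annals of Applied Probability*, 28:3698–3735, 2018. arXiv:1707.01227.

A. Fatima and G. Reinert. A pure hypothesis test for inhomogeneous random graph models based on a kernelised Stein discrepancy. arXiv:2505.21580, 2025.

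F. Garbe, J. Hladký, M. Šileikis, and F. Skerman. From flip processes to dynamical systems on graphons. arXiv:2201.12272, 2022.

J. Gorham and L. Mackey. Measuring sample quality with kernels. In *ICML*, 2017.

R. Holley and D. Stroock. In one and two dimensions, every stationary measure for a stochastic Ising model is a Gibbs state. *Communications in Mathematical Physics*, 55:37–45, 1977.

Q. Liu, J. Lee, and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. In *ICML*, 2016.

L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

L. Lovász and B. Szegedy. Finitely forcible graphons. *Journal of Combinatorial Theory, Series B*, 101:269–301, 2011.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Annals of Applied Probability*, 29:3201–3229, 2019.

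N. Shervashidze, S. V. N. Vishwanathan, T. Petri, K. Mehlhorn, and K. Borgwardt. Efficient graphlet kernels for large graph comparison. In *AISTATS*, 2009.

L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel Journal of Mathematics*, 85:19–56, 1994.

M. Weckbecker, W. Xu, and G. Reinert. On RKHS choices for assessing graph generators via kernel Stein statistics. arXiv:2210.05746, 2022.

W. Xu and G. Reinert. A Stein goodness-of-fit test for exponential random graph models. In *AISTATS*, 2021. arXiv:2103.00580.

---

# Supplementary Material

## A Proofs and Additional Lemmas

We write $h'(W)[A]$ for the derivative of $h$ at $W$ in direction $A$, and similarly for other maps. Put $L=4\delta$.

**Lemma 1.** *For every network $x$ and every $H\in\mathcal F_n$,*
$$|N\mathcal T_q\tau_H(x)-S_H(W_x)|\le\frac{Cv_H^4}n,\qquad \Big|\frac1n\|x-Q(x)\|_{\rm op}-\|U(W_x)\|_{\rm op}\Big|\le\frac Cn .$$

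*Proof.* For $s=ij$, the quantity $N\Delta_s\tau_H(x)$ is given by the formula for $\nabla t_H(W_x)$ on the block $(i,j)$, with the average restricted to injective maps. The two therefore differ by at most $e_Hv_H^2/n$, and both lie in $[0,e_H]$. Applied to the $H_l$, this shows that $q_s(x)$ differs from $\varphi(W_x)$ on that block by at most $C/n$. The diagonal blocks have total measure $1/n$ and contribute at most $1/n$ to the operator norm. Both claims follow. ∎

**Lemma 2.** *For graphons $W,W'$ and bounded real symmetric $A,A'$,*
$$\|\varphi(W)-\varphi(W')\|_2\le\delta\|W-W'\|_{\rm op}, \tag{4}$$
$$|\langle h'(W)[A],A'\rangle|\le L\|A\|_\diamond\|A'\|_\diamond. \tag{5}$$

*Proof.* The symmetric bilinear form $\langle h'(W)[A],A'\rangle$ is a sum, with weights $2\beta_l$, over ordered pairs $(f,f')$ of distinct edges of $H_l$. In each term $f$ carries $A$, $f'$ carries $A'$, and the other edges carry $W$. The absolute weights sum to $L$.

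Write $f=uz$ with $z\notin f'$, and integrate over $z$ first. This gives $(Ag)(u)$, where $|g|\le1$ and $g$ does not depend on $u$, because $H_l$ is simple. Its $L^2$-norm in all remaining variables is at most $\|A\|_{\rm op}$. By the Cauchy-Schwarz inequality,
$$|\langle h'(W)[A],A'\rangle|\le L\|A\|_{\rm op}\|A'\|_2, \tag{6}$$
and the argument also applies to complex square-integrable $A,A'$. Integrating along the segment from $W$ to $W'$ and using $\sigma'\le1/4$ gives (4).

For (5) we interpolate. By approximation and scaling, assume that $A,A'$ have finite rank and unit $\diamond$-norm. Define $A_\zeta$ by replacing each non-zero eigenvalue $\lambda$ of $A$ by $\operatorname{sgn}(\lambda)|\lambda|^{2\zeta}$, and define $A'_\zeta$ in the same way. On the lines $\operatorname{Re}\zeta\in\{0,1\}$, one of $A_\zeta,A'_{1-\zeta}$ has operator norm 1 and the other has $L^2$-norm 1. By (6) and symmetry, $|\langle h'(W)[A_\zeta],A'_{1-\zeta}\rangle|\le L$ on both lines. The three-lines theorem at $\zeta=1/2$ gives (5). ∎

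### Proof of Theorem 1

We use the graphon version of Glauber dynamics,
$$\frac{d}{dt}W_t=U(W_t),\qquad W_0=W; \tag{7}$$
see Garbe et al. (2022) for related flows. It is an ordinary differential equation in $L^\infty$. Its solution exists and is a graphon for all $t\ge0$, since $W_t=e^{-t}W+\int_0^te^{u-t}\varphi(W_u)\,du$.

With $\Lambda(z)=\log(1+e^z)$, define
$$J_1(W)=2T(W)-\langle h(W),W\rangle+\iint\Lambda(h(W)),\qquad J_2(W)=t(C_4,U(W)).$$
Fix $t_0>0$ such that $Lt_0e^{-t_0}+2e^{-2t_0}\le1/2$, and put
$$\gamma_i=\max_{0\le t\le t_0}\Big|\frac d{dt}J_i(W_t)\Big|,\qquad i=1,2.$$
Lemma 3 bounds the residual by the $\gamma_i$, and Lemma 4 bounds the $\gamma_i$ by the graphlet identities. The first step is an entropy dissipation argument in the tradition of Holley and Stroock (1977). The second uses analytic continuation in the spirit of Barvinok (2016).

**Lemma 3.** $\|U(W)\|_\diamond^4\le4\gamma_1^2+2t_0\gamma_2$.

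*Proof.* Write $U_t,h_t,\varphi_t$ for the values at $W_t$. Let $\rho_t=\|U_t\|_\diamond$ and $\bar\rho=\max_{t\le t_0}\rho_t$. Direct differentiation gives
$$\frac d{dt}J_1(W_t)=\langle U_t,\dot h_t\rangle,\qquad\text{where }\dot h_t=h'(W_t)[U_t].$$

The relative entropy of $W_t$ with respect to $\varphi_t$ need not be small when $\rho_t$ is small. We therefore use $V_t=W_t+e^{-t}U_0$ in place of $W_t$. It satisfies $V_0=\varphi_0$ and $\dot V_t=\varphi_t-V_t$, so that $\kappa\le V_t\le1-\kappa$. Let
$$\Xi(t)=\iint\big(I(V_t)-V_th_t+\Lambda(h_t)\big),$$
the integrated relative entropy of Bernoulli$(V_t)$ with respect to Bernoulli$(\varphi_t)$. Then $\Xi(0)=0$ and
$$\dot\Xi=-\langle\operatorname{logit}V_t-h_t,\,V_t-\varphi_t\rangle+\langle\varphi_t-V_t,\dot h_t\rangle .$$
The first inner product is the sum of the relative entropies in the two directions, so it is at least $\Xi$. In the second we substitute $\varphi_t-V_t=U_t-e^{-t}U_0$ and use (5). This gives, for $t\le t_0$,
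$$\dot\Xi\le-\Xi+\gamma_1+Le^{-t}\bar\rho^2,\qquad\text{hence}\qquad \Xi(t)\le\gamma_1+Lte^{-t}\bar\rho^2 .$$

Pinsker's inequality gives $2\|\varphi_t-V_t\|_2^2\le\Xi(t)$, and also $\rho_t\le\|\varphi_t-V_t\|_2+e^{-t}\bar\rho$. Therefore
$$\rho_{t_0}^2\le\Xi(t_0)+2e^{-2t_0}\bar\rho^2\le\gamma_1+\bar\rho^2/2 .$$
Finally, since $\rho_t^4=J_2(W_t)$,
$$\bar\rho^4\le\rho_{t_0}^4+t_0\gamma_2\le2\gamma_1^2+\bar\rho^4/2+t_0\gamma_2 .$$
Rearranging proves the lemma. ∎

**Lemma 4.** *There are $C,\omega_0>0$, depending only on the model, such that $\gamma_i\le C(s_k(W)+2^{-k})^{\omega_0}$ for $i=1,2$, all $k\ge2$ and all $W$.*

*Proof.* Fix $i$ and $t\le t_0$. Let $J(Y)=J_i(Y_t)$, where $Y_t$ solves (7) from a complex symmetric $Y\in L^\infty$. All constants below are uniform in $t$.

*Step 1: holomorphic extension.* The map $h$ is polynomial and is real on graphons, while $\sigma$ and $\Lambda$ are holomorphic on the strip $|\operatorname{Im}z|<\pi$. Hence $U$ and $J_i$ are holomorphic, bounded and Lipschitz on a uniform $L^\infty$-neighbourhood of the set of graphons. By Picard iteration and Gronwall's inequality, there is $\eta\in(0,1)$ such that $J$ is defined, holomorphic and bounded by $C$ within distance $2\eta$ of that set.

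*Step 2: expansion in simple graphs.* We claim that there is $r\in(0,\eta)$ such that, for $\|Y\|_\infty\le r$,
$$J(Y)=c_0+\sum_Hc_H\,t(H,Y),\qquad\sum_H|c_H|r^{e_H}\le C, \tag{8}$$
where $H$ runs over $\bigcup_k\mathcal F_k$. It is essential that no multiple edges occur.

Let $\mathbb A_r$ consist of the formal sums $A=\sum_Fc_FF$ of rooted graphs which are invariant under exchange of the roots and have $\|A\|=\sum_F|c_F|r^{e_F}<\infty$. Isolated non-root vertices are discarded. Gluing at the roots makes $\mathbb A_r$ a commutative Banach algebra, with the edgeless graph as unit. For $\|Y\|_\infty\le r$, the evaluation $A(Y)=\sum_Fc_Ft_F(Y)$ is a contractive homomorphism into $L^\infty$.

Let $\mathsf e$ denote the edge joining the roots. Call $c\,\mathsf e+A$ a *link*; it has norm $|c|r+\|A\|$ and value $cY+A(Y)$. Suppose that each edge of a fixed simple graph is replaced by a link, using fresh inner vertices. On expanding, all resulting graphs are simple, non-adjacent vertices stay non-adjacent, and numbers of edges add. So this substitution is multilinear, has norm at most one, and commutes with evaluation. In particular, $h$ lifts to a polynomial map $\hat h$ from links to $\mathbb A_r$, which is Lipschitz on bounded sets uniformly in $r$.

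The Taylor series of $\sigma$ and $\Lambda$ define Lipschitz maps on the elements of $\mathbb A_r$ within distance one of a real scalar. The bounds are uniform in $r$ and over bounded sets of scalars. Consider the equation
$$\dot A_u=\sigma\big(\hat h(e^{-u}\mathsf e+A_u)\big)-A_u,\qquad A_0=0 .$$
The term $e^{-u}\mathsf e$ has norm at most $r$. Without it we have the scalar equation $\dot p=\varphi(p)-p$, whose solution stays in $[0,1]$. By Gronwall's inequality, for small $r$ the solution $A_u$ exists on $[0,t_0]$ and stays within $Cr$ of the scalar solution. By uniqueness in (7), $Y_u=e^{-u}Y+A_u(Y)$.

Thus $Y_t$ and $U(Y_t)$ are values of links of bounded norm, and $h(Y_t)$ and $\Lambda(h(Y_t))$ are values of bounded elements of $\mathbb A_r$. The terms $T(Y_t)$ and $t(C_4,U(Y_t))$ arise by substituting links into simple graphs. The term $\langle h(Y_t),Y_t\rangle$ arises by gluing one link to an element of $\mathbb A_r$, which creates no double edge. Forgetting the roots proves (8).

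*Step 3: continuation.* On $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\eta\}$ define
$$g(z)=J'(zW)[U(W)].$$
By Step 1 and Cauchy's estimate, $g$ is holomorphic and $|g|\le C$. By the semigroup property of (7), $g(1)=\frac d{dt}J_i(W_t)$.

For $|z|\le r/8$, equation (8) and the homogeneity of $t(H,\cdot)$ give
$$g(z)=\sum_Hc_Hz^{e_H-1}S_H(W).$$
For $H\in\mathcal F_k$ we have $|S_H(W)|\le s_k(W)$. For every other $H$ we have $e_H>k/2$ and $|S_H(W)|\le e_H$, so that $8^{-e_H}|S_H(W)|\le2^{-k}$. Hence $|g|\le C(s_k(W)+2^{-k})$ on this disc.

The two-constants theorem (Ransford, 1995) gives $\omega_0\in(0,1)$, depending only on $\eta$ and $r$, such that
$$|g(1)|\le\Big(\sup_{|z|\le r/8}|g|\Big)^{\omega_0}\Big(\sup_\Omega|g|\Big)^{1-\omega_0}.$$
This proves the lemma. ∎

We now complete the proof of Theorem 1. The left-hand sides of (1) and (2) are at most one, so we may assume that the brackets on the right are at most one. Lemmas 3 and 4 then give (1), with $\omega=\omega_0/4$.

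For (2), apply (1) to $W_x$ with $k'=\min(k,\lceil\log_2n\rceil+1)$. Step 3 used only $\max_{H\in\mathcal F_{k'}}|S_H(W_x)|$, so this maximum may replace $s_{k'}(W_x)$. By Lemma 1 it is at most $N\operatorname{gKSS}_k(q;x)+Cn^{-1/2}$. Also $2^{-k'}\le2^{-k}+1/n$. Halving $\omega$ and using Lemma 1 again gives (2).

Finally, in each term of $S_H(W)$ fix all variables except the two roots. What remains is $\iint f_1(y)U(W)(y,y')f_2(y')\,dy\,dy'$ with $|f_1|,|f_2|\le1$. So $|S_H(W)|\le e_H\|U(W)\|_{\rm op}$, and (3) follows from Lemma 1. ∎

### Proof of Theorem 2

**(a)** For $p\in[\kappa/2,1-\kappa/2]$, $\theta\in[0,2]$ and small $\epsilon>0$, let
$$W=p+\epsilon D,\qquad D(y,y')=\cos2\pi(y-y')-\theta\cos4\pi(y-y').$$
The marginals of $D$ vanish, and every edge of a rooted graph has a non-root endpoint. Hence $h'(p)[D]=0$, and $U(W)=\varphi(p)-p-\epsilon D+O(\epsilon^2)$ uniformly. The non-zero eigenvalues of $D$ are $1/2$ and $-\theta/2$, each taken twice. Therefore
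$$\langle U(W),1\rangle=\varphi(p)-p+O(\epsilon^2),\qquad\langle U(W),D^2\rangle=-\frac{\epsilon}{4}(1-\theta^3)+O(\epsilon^2).$$

For small $\epsilon$ the first expression has opposite signs at the two extreme values of $p$, and the second at the two extreme values of $\theta$. By the Poincaré-Miranda theorem they have a common zero. As $W$ has constant degree, $\nabla t_H(W)$ is constant for every forest $H$. For the triangle the gradient is $3(p^2+\epsilon^2D^2)$. So at the common zero all these identities hold, and in particular $W\in\mathcal Z_3$. But $\langle U(W),D\rangle=-\epsilon\|D\|_2^2+O(\epsilon^2)\ne0$.

**(b)** For fixed $p\in[0,1]$, the function $t(C_4,W-p)$ is a constant plus a linear combination of densities from $\mathcal F_4$. The coefficients are $1,-4p,4p^2,2p^2,-4p^3$, with Euclidean norm below 8. With $D=W-p$, the gradient of this function is $4D^3$. Since $U(W)=(\varphi(W)-p)-D$, we obtain
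$$\big|\,\|D\|_\diamond^4-\langle\varphi(W)-p,D^3\rangle\big|\le2s_4(W).$$
Hölder's inequality for Schatten norms gives
$$\|D\|_\diamond^4\le\|\varphi(W)-p\|_2\,\|D\|_\diamond^3+2s_4(W). \tag{9}$$
For $p=a^*$, inequality (4) gives $\|\varphi(W)-a^*\|_2\le\delta\|D\|_\diamond$, which proves the stated bound. Thus $\mathcal Z_4=\{a^*\}=\mathcal M$, and $k^*=4$ by part (a).

**(c)** Let $a^*$ be the fixed point. Then $\varphi(p)-p$ has the sign of $a^*-p$, and $\varphi'(a^*)\le1$. The map $\varphi$ is monotone on graphons. Its iterates therefore satisfy $\varphi^{\circ j}(0)\le\varphi^{\circ j}(W)\le\varphi^{\circ j}(1)$, and both bounds converge monotonically to $a^*$. By (4),
$$\|W-a^*\|_{\rm op}\le\|U(W)\|_{\rm op}\sum_{i<j}\delta^i+\varphi^{\circ j}(1)-\varphi^{\circ j}(0).$$
With (1), this shows that $\sup_{W\in\mathcal Z_k}\|W-a^*\|_\diamond\to0$ as $k\to\infty$. It remains to show that any $W\in\mathcal Z_4$ sufficiently close to $a^*$ equals $a^*$.

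Let $p=\iint W$, $D=W-p$, $\rho=\|D\|_\diamond$ and $d(y)=\int D(y,y')\,dy'$. Then $\int d=0$ and $\|d\|_2\le\rho$. Expand $h(p+D)$ into rooted densities $t_F(D)$. There are two cases.

- Suppose that a non-root vertex $z$ of $F$ has two neighbours $u,v$. Integrating over $z$ gives the kernel at $(u,v)$ of $DM_gD$, where $M_g$ is multiplication by a function $|g|\le1$ which does not depend on $u,v$. Hence $\|t_F(D)\|_2\le\sup_g\|DM_gD\|_2\le\rho^2$.
- Otherwise $F$ consists of a star at each root and of isolated edges. An isolated edge makes the term vanish. If both stars are non-empty, the $L^2$-norm is at most $\|d\|_2^2\le\rho^2$.

Up to an $L^2$-error $C\rho^2$ we thus have $h(W)(y,y')=2\Phi(p)+g_p(d(y))+g_p(d(y'))$, where
$$2\Phi(p)+g_p(z)=\sum_l\beta_l\sum_{(u,v)}(p+z)^{\deg u-1}p^{\,e_l-\deg u}$$
and the inner sum is over the oriented edges of $H_l$. Put $\chi_p(z)=\sigma(2\Phi(p)+g_p(z))-\varphi(p)$. Since $\sigma''$ is bounded and $|g_p(z)|\le C|z|$,
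$$\varphi(W)(y,y')=\varphi(p)+\chi_p(d(y))+\chi_p(d(y'))+R(y,y'),\qquad\|R\|_2\le C\rho^2. \tag{10}$$

As $\beta_l\ge0$ for $l\ge2$, the value $\chi_p(z)$ lies between $0$ and $\varphi(p+z)-\varphi(p)$. Hence $\chi_{a^*}(z)/z<1$ whenever $z\ne0$ and $a^*+z\in[0,1]$. Every edge $uv$ of $H_l$ satisfies $\deg u+\deg v-2\le e_l-1$, so $\chi_{a^*}'(0)\le\varphi'(a^*)/2\le1/2$. By compactness there is $c>0$ such that $z\chi_p(z)\le(1-c)z^2$ whenever $p$ is close to $a^*$ and $p+z\in[0,1]$.

The identities for the edge and the two-star give $\iint U(W)=0$ and $\iint U(W)(y,y')\,d(y)=0$. Inserting (10) in the second yields
$$c\|d\|_2^2\le\int\big(d-\chi_p(d)\big)d\le C\rho^2\|d\|_2 .$$
So $\|d\|_2\le C\rho^2$, and by (10) the function $\varphi(W)$ is within $C\rho^2$ of a constant in $L^2$. Its mean is $p$, so $\|\varphi(W)-p\|_2\le C\rho^2$. Now (9) gives $\rho^4\le C\rho^5$, which for small $\rho$ forces $\rho=0$. Then $W=p$ and $\varphi(p)=p$, so $W=a^*$. ∎

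### Proof of Theorem 3

Put $a=2\beta_1$ and $b=6\beta_2$, and let $m$ be an odd prime. An even function $w:\mathbb Z_m\to[0,1]$ defines a graphon with $m$ equal blocks and value $w(i-j)$ on block $(i,j)$. We normalise convolution and the Fourier transform by $1/m$. The residual of this graphon corresponds to the even function
$$U(w)=\sigma(a+b\,w*w)-w.$$
Call $w$ a *solution* if $U(w)=0$. Write $\mu=\hat w(0)$ and $\lambda(w)=\max_{\xi\ne0}|\hat w(\xi)|$. The triangle density $t(w)=\sum_\xi\hat w(\xi)^3$ satisfies $\mu^3-\lambda(w)\le t(w)\le\mu^2$.

We first find solutions which stay away from the constants. We then show that, for generic parameters, they are not isolated in $\mathcal Z_k$.

**Lemma 5.** *For each parameter in region (i) or (ii) there is $c>0$ such that, for all large primes $m$, some solution has $\lambda(w)\ge c$.*

*Proof.* On the cube of even functions with values in $[0,1]$ consider
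$$\Psi(w)=a\mu+\frac b3\,t(w)-\frac1m\sum_jI(w(j)).$$
The flow (7) preserves this cube and is in its interior at positive times. There
$$\frac d{dt}\Psi=\frac1m\sum_j\big(h(j)-\operatorname{logit}w(j)\big)\big(\sigma(h(j))-w(j)\big),\qquad h=a+b\,w*w .$$
So $\Psi$ increases strictly along every trajectory which does not start at a solution.

*Region (i).* A maximiser $w$ of $\Psi$ is a solution. The function $\sigma(a)\mathbf 1\{m/3<j<2m/3\}$ has triangle density zero, so $\Psi(w)\ge\Lambda(a)/3-O(1/m)$. By Jensen's inequality,
$$\Psi(w)\le\max_p\{ap+bp^3/3-I(p)\}+|b|\lambda(w)/3 .$$
Condition (i) now bounds $\lambda(w)$ from below.

*Region (ii).* Here $\theta=-a/b\in(1/60,1/30)$, and $\Psi-b(-\theta\mu+t(w)/3)$ lies in $[0,\log2]$. Let $\psi_m$ be the supremum, over paths in the cube from $0$ to $1$, of the minimum of $\Psi$ along the path. Every path meets $\{\mu=\theta\}$. On the path which raises the coordinates in order of increasing $|j|$, we have $t(w)\ge\mu^2/4-O(1/m)$. Hence
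$$-3b\theta^2-O(b/m)\le\psi_m\le-\tfrac23b\theta^2+\log2, \tag{11}$$
and the upper bound is negative for large $b$.

There is a solution $w_m$ with $\Psi(w_m)=\psi_m$. Otherwise, by compactness, the time-one map of the flow would send $\{\Psi\ge\psi_m-\epsilon\}$ into $\{\Psi\ge\psi_m+\epsilon\}$ for some $0<\epsilon<|\psi_m|$. Apply this map to a nearly optimal path, and append the trajectories of $0$ and $1$, on which $\Psi\ge0$. The new path contradicts the definition of $\psi_m$.

Suppose that $\lambda(w_m)\to0$ along a subsequence. Since $\|w*w-\mu^2\|_2\le\lambda(w)$, a further subsequence converges in $L^2$ to a constant $p$ with $\operatorname{logit}p=b(p^2-\theta)$. The value $\Psi(p)$ satisfies (11) without the $O(b/m)$ term.

As $b\to\infty$, uniformly in $\theta$, any such $p$ is within $o(1)$ of $0$, $\sqrt\theta$ or $1$. Then $\Psi(p)/b$ is within $o(1)$ of $0$, $-\frac23\theta^{3/2}$ or $\frac13-\theta$. For $\theta\in[1/60,1/30]$ all three values lie outside $[-3\theta^2,-\frac23\theta^2]$. This is a contradiction once $\beta_0$ is large enough. ∎

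*Remark.* A non-constant function on $\mathbb Z_m$ has $m$ distinct translates. The $n\times n$ discretisations of these solutions therefore stay at entrywise $\ell^1$-distance of order $n^2$ from all matrices with fewer than $m$ blocks. They solve the matrix fixed-point equation up to an $\ell^1$-error $O(n)$. Thus Conjecture 16 in the arXiv version of Eldan and Gross (2018), which bounds the number of blocks of all approximate solutions, fails as stated. This says nothing about global maximisers of the free energy.

The next lemma uses two published results.

- **Ax (1971).** Let $y_1,\dots,y_r$ be analytic functions on a disc which vanish at its centre and are linearly independent over $\mathbb Q$. Then the transcendence degree of $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ over $\mathbb C$ is at least $r$ plus the rank of the Jacobian of $(y_1,\dots,y_r)$.
- **van den Dries and Miller (1994).** The structure $\mathbb R_{\rm an,exp}$ admits analytic cell decomposition. In particular, a function on $\mathbb R^2$ which is first-order definable from real constants, $+,\times,<$ and $\exp$ is real analytic outside a closed null set.

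**Lemma 6.** *Fix an odd prime $m$. For almost every $(a,b)$ the following holds for all $k$. If some solution satisfies $\lambda(w)^2(m-1)\ge|\mathcal F_k|$, then $\mathcal Z_k\setminus\mathcal M$ contains a graphon with $m$ blocks.*

*Proof.* For each $(a,b)$ the solutions form a non-empty compact set. Let $w(a,b)$ be the lexicographically first solution among those maximising $\lambda$. This function is definable. Up to a null set, the parameters with $\lambda(w(a,b))>0$ are therefore covered by countably many discs on which $w(a,b)$ is analytic and $\lambda(w(a,b))>0$. Fix such a disc. We call the set of points $(a,b,w(a,b))$ above it the *branch*.

*Step 1: algebraic independence.* Let $z=\operatorname{logit}w=a+b\,w*w$, with value $z_0$ at the centre of the disc. Let $E$ be the smallest linear space with a rational basis which contains all values of $z-z_0$. It consists of even functions. Choose an integer basis $f_1,\dots,f_r$ of $E$ and write $z=z_0+\sum_iy_if_i$. By minimality of $E$, the functions $y_i$ are linearly independent over $\mathbb Q$.

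Since $w*w$ is not constant on $\mathbb Z_m$, the equation $z=a+b\,\sigma(z)*\sigma(z)$ locally expresses $(a,b)$ as a smooth function of $z$. So the Jacobian of $(y_1,\dots,y_r)$ has rank two.

Each $w(j)$ is a rational function of the $e^{y_i}$, and each $y_i$ is a polynomial in $(a,b,w)$. The field in Ax's theorem is thus contained in $\mathbb C(a,b,e^{y_1},\dots,e^{y_r})$. Its transcendence degree is at least $r+2$, so these $r+2$ generators are algebraically independent. It follows that:

(∗) a polynomial identity in $(a,b,w)$ which holds on the branch holds for all $a,b\in\mathbb R$ and all $w\in\sigma(z_0+E)$.

*Step 2: the space $E$.* For $\nu\perp E$, the identity $\nu\cdot(a+b\,w*w)=\nu\cdot z_0$ holds on the branch. By (∗) we may vary $a$ and $b$ freely. This gives $z_0\in E$, $1\in E$, and $\sigma(v)*\sigma(v)\in E$ for all $v\in E$. Modulo constants,
$$\sigma(\epsilon v)*\sigma(\epsilon v)=\frac{\epsilon^2}{16}\,v*v+O(\epsilon^4).$$
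So $v*v\in E$, and by polarisation $E$ is closed under convolution.

The Fourier transform of $E$ is then an algebra under pointwise multiplication. Such an algebra consists of all functions which vanish on a certain set and are constant on the cells of a partition of its complement. As $1\in E$, the frequency $0$ forms its own cell.

Since $E$ has a rational basis, the Galois automorphisms of $\mathbb Q(e^{2\pi i/m})$ show that multiplication by any element of $\mathbb Z_m^\times$ preserves the vanishing set and the partition. This group acts transitively on the non-zero frequencies, and $E$ contains the non-constant function $z_0$. So the vanishing set is empty, and the non-zero cells are the cosets of a subgroup $\Gamma\le\mathbb Z_m^\times$.

Thus $E$ is the space of all $\Gamma$-invariant functions on $\mathbb Z_m$. In particular, $\sigma(E)$ is an open subset of $E$, and $U$ maps $E$ to $E$. By (∗), no non-zero polynomial on $\mathbb R^2\times E$ vanishes on the whole branch. Parseval's identity gives $|\Gamma|\lambda(w)^2\le1$ on the branch, so that
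$$\dim E=1+\frac{m-1}{|\Gamma|}>\lambda(w)^2(m-1). \tag{12}$$

*Step 3: perturbation.* Perturbing a graphon while keeping finitely many constraints is an idea from Lovász and Szegedy (2011); Step 2 supplies the rank condition needed here.

At a solution, the derivative $U'(w):E\to E$ is $v\mapsto2b\,w(1-w)(w*v)-v$. Its determinant is a polynomial in $(b,w)$ which is non-zero at $b=0$. Let $P_k(w)$ be the Jacobian on $E$ of $w\mapsto(t(H,w))_{H\in\mathcal F_k}$. Let $r_k\le|\mathcal F_k|$ be its maximal rank, and choose an $r_k\times r_k$ minor which is a non-zero polynomial.

By Step 2, the determinant and these countably many minors restrict to non-zero analytic functions on the disc. So for almost every $(a,b)$, at $w^*=w(a,b)$, the map $U'(w^*)$ is invertible and $P_k(w^*)$ has rank $r_k$ for every $k$.

Fix such parameters, and choose $r_k$ independent rows of $P_k(w^*)$. Near $w^*$ the corresponding rows $\tilde P(w)$ span the row space of $P_k(w)$. There, $w\in\mathcal Z_k$ is equivalent to $\tilde P(w)U(w)=0$. The derivative of this map at $w^*$ is $\tilde P(w^*)U'(w^*)$, which is surjective. Hence $\mathcal Z_k\cap E$ is, near $w^*$, a manifold of dimension $\dim E-r_k$.

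Under the hypothesis of the lemma this dimension is positive, by (12) and the maximality of $\lambda(w^*)$. But $w^*$ is an isolated zero of $U$ in $E$. The other points of the manifold near $w^*$ have entries in $(0,1)$ and lie in $\mathcal Z_k\setminus\mathcal M$. ∎

To prove Theorem 3, discard the null sets from Lemma 6 for all primes. For any remaining parameter in (i) or (ii) and any $k$, Lemma 5 supplies a prime $m$ and a solution with $\lambda(w)^2(m-1)\ge|\mathcal F_k|$. Lemma 6 then gives the assertion. ∎

### Proof of Proposition 1

Let $\zeta_s(x)=\big((q_s(x)-x_s)N\Delta_s\tau_H(x)\big)_{H\in\mathcal F_k}$. These vectors are uniformly bounded, and we write $\bar\zeta(x)$ for their average over all pairs. The re-sampled statistic, multiplied by $N$, is the Euclidean norm of
$$\frac1B\sum_{j=1}^B\zeta_{s_j}(x)=\bar\zeta(x)+O_P(B^{-1/2}).$$

For $Z\sim q$ we use an argument of Chatterjee (2007). The vector $\zeta_s(Z)$ has mean zero given the other pairs. Changing $x_s$ changes $\zeta_{s'}$ by $O(1/n)$ if $s'$ shares one vertex with $s$, and by $O(1/n^2)$ if the pairs are disjoint. Hence it changes $\bar\zeta$ by $O(1/N)$, and
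$$\mathbb E|\bar\zeta(Z)|^2=\frac1N\sum_s\mathbb E\Big[\zeta_s(Z)\cdot\big(\bar\zeta(Z)-\bar\zeta(Z^{(s,0)})\big)\Big]=O(1/N).$$

Now let $X\sim\mathbb G(n,W)$. Given $y_i,y_j$, the variable $N\Delta_{ij}\tau_H(X)$ has mean $\nabla t_H(W)(y_i,y_j)$. Its conditional variance is $O(1/n)$, because terms with disjoint sets of non-root vertices are conditionally independent. It follows also that $q_{ij}(X)-\varphi(W)(y_i,y_j)$ has $L^2$-norm $O(n^{-1/2})$.

Up to $O_P(n^{-1/2})$, the $H$-coordinate of $\bar\zeta(X)$ is therefore the average over pairs of
$$\big(\varphi(W)(y_i,y_j)-X_{ij}\big)\nabla t_H(W)(y_i,y_j).$$
This average has mean $S_H(W)$ and variance $O(1/n)$.

If $W\notin\mathcal Z_k$, the observed statistic multiplied by $N$ converges in probability to $s_k(W)>0$, while the simulated ones converge to zero. So the power tends to one.

If $W\in\mathcal Z_k$, the observed statistic multiplied by $N\sqrt B$ is tight, because $B=O(n)$. For a simulated network, the edge coordinate of $\zeta_s(Z)$ is $q_s(Z)-Z_s$. For large $n$ it has absolute value at least $\kappa/2$, and its average over $s$ is $O_P(1/n)$. By the Berry-Esseen theorem, applied conditionally on $Z$, each simulated statistic multiplied by $N\sqrt B$ exceeds any fixed constant with probability bounded away from zero. By independence, with probability bounded away from zero all $M$ simulated values exceed the observed one, and the test does not reject. ∎
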